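# A Short Proof of Posterior Contraction for Conditional Densities Based on Orthogonal Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norets and Petterson (2024) give a posterior contraction rate for conditional densities modelled as normalized squares of Legendre series with a random number of terms. We prove their theorem without tests, covering numbers or a general contraction theorem. The main step counts monomials: with $n$ observations and $m$ terms, the maximized likelihood ratio has mean at most $\binom{n+m-1}{n}$. Under their assumptions, with approximation error of order $m^{-s}$ and prior probability at most $\exp(-b_3m\log^{t_2}m)$ on $m$ terms, we obtain the Hellinger rate $(\log n/n)^{s/(2s+1)}(\log n)^{(1-t_2)/2}$. The hypotheses of their theorem allow no faster rate. A separate argument removes the last factor when the polynomials are ordered by degree.

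**JEL Classification:** C11, C14

**Keywords:** Bayesian nonparametrics, conditional densities, orthogonal polynomials, posterior contraction

## 1 Introduction

Covariates can change the spread and shape of an economic outcome as well as its mean, and a conditional density records all of these effects. A convenient model, used for example by Gallant and Tauchen (1989), squares a polynomial and normalizes it. Norets and Petterson (2024), henceforth NP, put a prior on the coefficients and the length of a Legendre series in such a model. Their main result, Theorem 2, is that the posterior contracts at a rate that adapts to the smoothness of the true density.

Their proof follows Shen and Ghosal (2015) and checks the conditions of the general theorem of Ghosal, Ghosh, and van der Vaart (2000), which rests on the existence of tests between Hellinger balls. It also uses a covering of a bounded set of coefficients, a tail bound for the coefficient prior, a comparison of joint and conditional distances from Norets and Pati (2017), and an equivalence between Hellinger and Kullback-Leibler divergences.

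Norets and Petterson (2026) build on the same general theory. They restrict the series so that its normalizing constant is at least one, and obtain the exact minimax rate for a different prior. That result concerns a different model and is not reproved here. Information-theoretic proofs such as that of Zhang (2006) avoid tests, but still use a covering for the ordinary posterior.

We replace these tools with one observation. Given the covariates, the likelihood is the square of a unit vector in a linear space of dimension at most $\binom{n+m-1}{n}$. The Cauchy-Schwarz inequality then bounds the likelihood for all coefficient vectors at once, however large the coefficients or small the normalizing constants. The rest of the proof is a short calculation near the true density and Markov's inequality.

Several of the ideas are borrowed. Bounding a posterior through the square root of the likelihood ratio and its maximum is due to Walker and Hjort (2001); Bariletto and Walker (2026) develop a related approach to consistency. The mean of the maximized likelihood ratio is the integral of Shtarkov (1987), which Chardon, Pathak, and Zhivotovskiy (2026) use to control likelihood ratios in logistic regression. The dimension count is the symmetric subspace argument of quantum information theory, as in Christandl, König, and Renner (2009). Our bound on the marginal likelihood is a variant of the usual one; see Shen and Wasserman (2001). The contribution here is to notice that the dimension count applies to this conditional model and leads directly to the rate.

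Section 2 contains the complete proof and compares the result with the original statement. Section 3 states two extensions, and Section 4 concludes. The Appendix proves the extensions and recovers the intermediate conditions of NP. The proof of Theorem 1 does not use the Appendix.

## 2 Theoretical Results

### 2.1 Notation

Let $\mathcal Y=[-1,1]$, $\mathcal X=[-1,1]^{d_x}$ and $d=d_x+1$, and let $g_0$ be the uniform density on $\mathcal X$. Write

$$\|v\|^2=\int v(y,x)^2g_0(x)\,dy\,dx,\qquad d_h(f_1,f_2)=\big\|\sqrt{f_1}-\sqrt{f_2}\big\|.$$

The symbol $\lesssim$ denotes inequality up to a constant factor for all large values of the index.

Let $P_1,P_2,\dots$ be the tensor-product Legendre polynomials, in any fixed order, scaled to be orthonormal for $\|\cdot\|$. For $a\in\mathbb R^m$ put

$$p_a=\sum_{j=1}^m a_jP_j,\qquad q_a(x)=\int p_a(y,x)^2\,dy,\qquad f_a(y|x)=\frac{p_a(y,x)^2}{q_a(x)},$$

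with $f_a(\cdot|x)=0$ where $q_a(x)=0$. For $a\ne0$ this happens only on a null set of $x$. Appending zeros to $a$ does not change $f_a$, so the models are nested.

### 2.2 Assumptions on DGP

The observations $(Y_i,X_i)$, $i=1,\dots,n$, are independent with density $f_0(y|x)g_0(x)$, where $f_0$ is positive and bounded. We denote expectation by $E_0$ and write

$$u=\sqrt{f_0}=\sum_{j\ge1}a_{0j}P_j,\qquad L_a=\prod_{i=1}^n\frac{f_a(Y_i|X_i)}{f_0(Y_i|X_i)}.$$

The ratio $L_a$ is continuous in $a$ on the open set where all $q_a(X_i)>0$, and is zero elsewhere. Its supremum over $\mathbb R^m$ can therefore be taken over rational vectors, and is measurable.

NP take $f_0$ to be $\beta$-Hölder and assume the approximation bound

$$\sum_{j>m}a_{0j}^2\lesssim m^{-2s},\qquad s=\beta/d. \tag{1}$$

Smoothness enters only through (1). This section is valid for every $s>0$, so it does not matter whether the $d$ in their exponent counts the response.

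### 2.3 Assumptions on the prior

The prior $\Pi$ draws a number of terms $m$ and then a nonzero $a\in\mathbb R^m$. We use two properties.

**(P1)** For some $b_3>0$ and $t_2\in[0,1]$, and all large $m$, we have $\Pi(m)\le\exp(-b_3m\log^{t_2}m)$.

**(P2)** For some constant $C_0$ and all large $m$, the set

$$B_m=\big\{a\in\mathbb R^m:\ \|p_a-u\|\le C_0m^{-s},\ \ u\le C_0|p_a|\big\}$$

has prior probability at least $\exp(-C_0m\log m)$.

Both hold under the assumptions of NP. Besides (1) and (P1), they assume the following:

- $\Pi(m)\ge\exp(-b_2m\log^{t_1}m)$, with $t_1\le1$.
- Given $m$, the Euclidean ball of small radius $\epsilon$ around $(a_{01},\dots,a_{0m})$ has prior probability at least $\exp\{-b_1m\log(1/\epsilon)\}$.
- The series is bounded away from zero under the prior, that is, $|p_a|\ge c>0$.

Take $\epsilon=m^{-s}$. On the ball, (1) gives $\|p_a-u\|\lesssim m^{-s}$, and $u\le c^{-1}(\sup u)|p_a|$. The prior probability of $m$ terms with coefficients in the ball is at least $\exp\{-(b_2+sb_1)m\log m\}$. This is (P2).

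### 2.4 Results

Define

$$r_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+1)},\qquad \delta_n=r_n(\log n)^{(1-t_2)/2},\qquad\lambda_n=nr_n^2.$$

**Theorem 1.** *Assume (P1) and (P2), which hold under the assumptions of NP. There is a constant $M$ such that, for all large $n$,*

$$E_0\,\Pi\big(d_h(f_a,f_0)>M\delta_n\,\big|\,Y^n,X^n\big)\le6e^{-\lambda_n}.$$

*In particular, this posterior probability tends to zero in probability and almost surely.*

The intuition is that $\sqrt{L_a}$ has an exponentially small mean when $f_a$ is far from $f_0$. The posterior integrates $L_a$ instead, and the extra factor $\sqrt{L_a}$ is at most the square root of the maximized likelihood ratio. Proposition 1 bounds this maximum. Proposition 2 is used to bound the marginal likelihood from below.

**Proposition 1.** *For all $n,m\ge1$,*

$$E_0\sup_{a\in\mathbb R^m}L_a\le\binom{n+m-1}{n}\le(n+1)^m.$$

*Proof.* Fix the covariates $x_1,\dots,x_n$, and for $y\in\mathcal Y^n$ let $F_a(y)=\prod_ip_a(y_i,x_i)$. This is a homogeneous polynomial of degree $n$ in $a$ whose coefficients are polynomials in $y$. There are $\binom{n+m-1}{n}$ monomials of that degree. Hence all the $F_a$ lie in one linear space of polynomials in $y$, of dimension $N\le\binom{n+m-1}{n}$.

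Let $\psi_1,\dots,\psi_N$ be an orthonormal basis of this space in $L^2(\mathcal Y^n)$. We have $\int F_a^2\,dy=\prod_iq_a(x_i)$. If this is positive, expanding $F_a$ in the basis and applying Cauchy-Schwarz gives

$$\prod_{i=1}^nf_a(y_i|x_i)=\frac{F_a(y)^2}{\int F_a^2\,dy}\le\sum_{k=1}^N\psi_k(y)^2.$$

Otherwise the product on the left is zero. The conditional density of $Y^n$ cancels the denominator of $L_a$, so $E_0[\sup_aL_a\mid X^n]\le\int\sum_k\psi_k^2\,dy=N$. □

**Proposition 2.** *If $u\le C_0|p_a|$, then $E_0L_a^{-1}\le\exp\{4(1+C_0)^2n\|p_a-u\|^2\}$.*

*Proof.* Fix $x$, and put $\chi=\int f_0^2/f_a\,dy-1$ and $\Delta=\{\int(p_a-u)^2dy\}^{1/2}$. Expanding the square and using $q_af_a=p_a^2$,

$$\chi+(1-q_a)^2=\int\frac{(f_0-q_af_a)^2}{f_a}\,dy=q_a\int(u-p_a)^2\Big(1+\frac u{p_a}\Big)^2dy\le(1+C_0)^2q_a\Delta^2.$$

Also $\chi\le q_a\int u^4/p_a^2\,dy\le C_0^2q_a$, and $q_a\le(1+\Delta)^2$ by the triangle inequality. Therefore

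$$\chi\le(1+C_0)^2(1+\Delta)^2\min(\Delta^2,1)\le4(1+C_0)^2\Delta^2.$$

By independence, $E_0L_a^{-1}=(1+\int\chi g_0\,dx)^n$, and the claim follows. □

*Proof of Theorem 1.* We bound the means of four random variables. The first is $D^{-1}$, where $D=\int L_a\,d\Pi$. Let $k_n=\lceil(n/\log n)^{1/(2s+1)}\rceil$ and $B=B_{k_n}$. Then $k_n^{-s}\le r_n$ and $k_n\log k_n\lesssim\lambda_n$. By Cauchy-Schwarz, $\Pi(B)^2\le D\int_BL_a^{-1}d\Pi$. Proposition 2 and (P2) give a constant $\kappa$ such that

$$E_0D^{-1}\le\Pi(B)^{-1}\sup_{a\in B}E_0L_a^{-1}\le e^{\kappa\lambda_n}. \tag{2}$$

Summing (P1) gives $\Pi(m>j)\lesssim\exp(-b_3j\log^{t_2}j)$. Let $m_n=\lceil H\lambda_n/\log^{t_2}n\rceil$. Since $\log m_n/\log n\to1/(2s+1)$, we can fix $H$ so that $\Pi(m>m_n)\le e^{-(\kappa+3)\lambda_n}$ for large $n$. Let $A=\{d_h(f_a,f_0)>M\delta_n\}$, and set

$$S=\sup_{a\in\mathbb R^{m_n}}L_a,\qquad I=\int_A\sqrt{L_a}\,d\Pi,\qquad W=\int_{m>m_n}L_a\,d\Pi.$$

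For $a\neq0$ we have $E_0L_a=1$ and $E_0\sqrt{L_a}=\{1-d_h^2(f_a,f_0)/2\}^n$. With Proposition 1, this gives

$$E_0S\le(n+1)^{m_n},\qquad E_0I\le e^{-M^2n\delta_n^2/2},\qquad E_0W\le e^{-(\kappa+3)\lambda_n}. \tag{3}$$

By Markov's inequality, with probability at least $1-4e^{-\lambda_n}$, none of $D^{-1},S,I,W$ exceeds $e^{\lambda_n}$ times its bound in (2) and (3). On that event,

$$\Pi(A\mid Y^n,X^n)\le\frac{\sqrt S\,I+W}{D}\le\exp\Big\{\big(\kappa+\tfrac52\big)\lambda_n+\tfrac12m_n\log(n+1)-\tfrac12M^2n\delta_n^2\Big\}+e^{-\lambda_n}.$$

Both $\lambda_n$ and $m_n\log(n+1)$ are $\lesssim n\delta_n^2$. For large $M$ the right side is thus at most $2e^{-\lambda_n}$, which proves the bound. The bound is summable in $n$, which gives almost sure convergence. □

### 2.5 Comparison with the original statement

Theorem 2 of NP is stated for sequences $\tilde\epsilon_n\le\epsilon_n\to0$ with $n\tilde\epsilon_n^2\to\infty$, an approximating dimension $\bar M_n$, a maximal dimension $M_n$ and a coefficient bound $A_n$. Its hypotheses imply

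$$\bar M_n^{-s}\lesssim\tilde\epsilon_n,\qquad\bar M_n\log(1/\tilde\epsilon_n)\lesssim n\tilde\epsilon_n^2,\qquad n\tilde\epsilon_n^2\lesssim M_n\log^{t_2}M_n,\qquad M_n\log n\lesssim n\epsilon_n^2. \tag{4}$$

The first two relations give $\log(1/\tilde\epsilon_n)\lesssim n\tilde\epsilon_n^{2+1/s}$. Whenever $\tilde\epsilon_n\le r_n$, the left side is $\gtrsim\log n$. Hence $\tilde\epsilon_n\gtrsim r_n$. The last relation gives $M_n\le n$ for large $n$, and so

$$n\epsilon_n^2\gtrsim M_n\log n\gtrsim n\tilde\epsilon_n^2(\log n)^{1-t_2}\gtrsim n\delta_n^2.$$

**Theorem 1 therefore gives contraction at every rate $\epsilon_n$ allowed by their hypotheses, for every $t_2\in[0,1]$.**

The exponent in their displayed rate is printed as $(\beta/d)/(2\beta/d)$. This equals $1/2$ and is incompatible with (4). We read it as a misprint for $(\beta/d)/(2\beta/d+1)$, which gives $r_n$. That rate is compatible with (4) only when $t_2=1$, and then $\delta_n=r_n$.

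NP phrase their conclusion as three sufficient conditions for contraction. Our proof does not need them, but Proposition 4 in the Appendix derives them as well.

## 3 Extensions

Say that the polynomials are *ordered by degree* if either their total degrees or their largest coordinate degrees are nondecreasing. For such orderings, the rate $r_n$ holds even when $t_2<1$, where the hypotheses of NP exclude it.

**Theorem 2.** *Assume (P1) and (P2), and let the polynomials be ordered by degree. For every $t_2\in[0,1]$ there is a constant $M$ such that*

$$E_0\,\Pi\big(d_h(f_a,f_0)>Mr_n\,\big|\,Y^n,X^n\big)\lesssim e^{-\lambda_n}.$$

For linear series, improvements of this kind follow from local entropy bounds; see van Waaij and van Zanten (2016). Our proof instead applies the dimension count to the first terms of the Hoeffding (1948) decomposition of $L_a$.

The second extension concerns the assumption that the series is bounded away from zero, which fails for normal coefficients. Property (P2) asks for a lower bound only on a small set, and can be checked directly.

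**Proposition 3.** *Let $f_0$ be positive and uniformly $\beta$-Hölder on $[-1,1]^d$, and let the polynomials be ordered by degree. Suppose that $\Pi(m)\ge\exp(-b_2m\log m)$ for large $m$. Suppose also that, given $m$, the coefficients are independent with a fixed positive continuous density. Then (P2) holds with $s=\beta/d$.*

For such $f_0$ and such an ordering, standard normal or Cauchy coefficients with a geometric prior on $m$ therefore give the rate $(\log n/n)^{\beta/(2\beta+d)}$, for every $\beta>0$.

## 4 Conclusions

The contraction theorem of NP follows from a count of monomials, a chi-square bound and Markov's inequality. Of the usual argument, only the prior mass near the truth and the tail of the prior on the number of terms remain. The square in the model serves to make the density nonnegative, and it also supplies the bound on the likelihood that replaces tests and coverings.

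## Appendix

### The three sufficient conditions

Let $N(\epsilon,\mathcal F,d_h)$ be the largest number of elements of $\mathcal F$ at mutual distance at least $\epsilon$. Let $\mathcal K(f_0,\epsilon)$ be the set of $f$ for which $E_0\log(f_0/f)$ and $E_0\log^2(f_0/f)$ are both less than $\epsilon^2$.

**Proposition 4.** *Assume (P1) and (P2), and take sequences as in Section 2.5 satisfying (4), with $M_n$ an integer. Let $\mathcal F_n=\{f_a:0\neq a\in\mathbb R^{M_n}\}$. Then, for some $c,C>0$ and all large $n$,*

$$\log N(\epsilon_n,\mathcal F_n,d_h)\le Cn\epsilon_n^2,\qquad\Pi(\mathcal F_n^c)\le Ce^{-cn\tilde\epsilon_n^2},\qquad\Pi(\mathcal K(f_0,\tilde\epsilon_n))\ge e^{-Cn\tilde\epsilon_n^2}.$$

*Proof.* Let $n'$ be a fixed integer multiple of $n$ and put $J=2(n'+1)^{M_n}$. By (4), we can choose the multiple so that $J\le e^{n'\epsilon_n^2/2}$ for large $n$. Suppose $\mathcal F_n$ has $J$ elements at mutual distance at least $\epsilon_n$, and let $Q_1,\dots,Q_J$ be the corresponding joint densities of $n'$ observations. Pointwise,

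$$\max_jQ_j\ge\sum_jQ_j-\sum_{i<j}\sqrt{Q_iQ_j}.$$

By Proposition 1, the left side has integral at most $J/2$. The right side has integral at least $J-\binom J2e^{-n'\epsilon_n^2/2}>J/2$. This contradiction proves the first bound.

The second bound follows from $\Pi(m>M_n)\lesssim\exp(-b_3M_n\log^{t_2}M_n)$ and (4).

For the third, let $a\in B_m$ and $t=f_0/f_a$. We have $\log t\le t-1$, $\log^2t\le t+t^{-1}-2$ and $E_0t^{-1}=1$. Both moments are thus at most $E_0t-1$, which is $\lesssim m^{-2s}$ by Proposition 2 with $n=1$. Since $\tilde\epsilon_n\gtrsim r_n$, they are less than $\tilde\epsilon_n^2$ when $m$ is a large fixed multiple of $k_n$. Now apply (P2). □

NP also impose $\|a\|_\infty\le A_n$ on their sieve. This can only reduce the packing number. It adds $\Pi(m\le M_n,\|a\|_\infty>A_n)$ to the second bound, and that term is $\lesssim e^{-n\tilde\epsilon_n^2}$ by the coefficient tail bound they use and their hypothesis on $A_n$.

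### Proof of Theorem 2

Keep $m_n$, $\kappa$, $D$ and $W$ from the proof of Theorem 1, and note that $m_n\lesssim\lambda_n$. Under a degree ordering, the first $m_n$ polynomials have degree $\lesssim m_n^{1/d}$ in each variable. The normalizing functions $q_a$, $a\in\mathbb R^{m_n}$, are polynomials in only $d-1$ variables. They therefore span a space of dimension $\nu\lesssim m_n^{1-1/d}$, and

$$\nu\log(n+1)=o(\lambda_n). \tag{5}$$

Fix an integer $\ell\ge M^2\lambda_n$ and put $K=163\ell$. Let $\Theta_\ell$ be the set of nonzero $a$ with at most $m_n$ terms and $\lceil nd_h^2(f_a,f_0)\rceil=\ell$. With $w_i=(f_a/f_0)(Y_i|X_i)-1$, write

$$\prod_{i=1}^n(1+zw_i)=\sum_{k\ge0}\sigma_kz^k,\qquad T_a=\sum_{k\le K}\sigma_k,\qquad R_a=L_a-T_a.$$

*Step 1: the remainder is small.* For complex $v$,

$$|1+v|\le1+\operatorname{Re}v+2\min(|v|,|v|^2).$$

This follows from $|1+v|\le1+|v|$ and $|1+v|\le(1+|1+v|^2)/2$. If $w=t^2-1$ with $t\ge0$, then $\min(|w|,w^2)\le9(t-1)^2$, as one sees by separating $t\le2$ from $t>2$. Since $E_0w_i=0$, for $|z|=3$ we get

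$$E_0|1+zw_i|\le1+162\,d_h^2(f_a,f_0).$$

For $a\in\Theta_\ell$, Cauchy's coefficient formula and independence give $E_0|\sigma_k|\le3^{-k}e^{162\ell}$. Summing over $k>K$,

$$E_0|R_a|\le e^{-\ell}. \tag{6}$$

*Step 2: the main terms lie in a small space.* Fix $X^n$, and consider the $a\in\mathbb R^{m_n}$ with all $q_a(X_i)>0$. Then

$$T_a\prod_{i=1}^nq_a(X_i)=\sum_{\substack{U\subset\{1,\dots,n\}\\|U|\le K}}\ \prod_{i\in U}\Big(\frac{p_a(Y_i,X_i)^2}{f_0(Y_i|X_i)}-q_a(X_i)\Big)\prod_{i\notin U}q_a(X_i).$$

Treat the $\nu$ coordinates of $q_a$ as separate variables. The right side is a polynomial of degree at most $2K$ in $a$ and at most $n$ in those variables. Its coefficients are conditionally integrable functions of $Y^n$. Hence the $T_a$ span a space of dimension at most

$$\binom{2K+m_n}{m_n}(n+1)^\nu\le\big\{e(1+326\ell/m_n)\big\}^{m_n}(n+1)^\nu\le e^{\ell/4}.$$

For large $M$ and $n$, the last inequality holds for all $\ell\ge M^2\lambda_n$, by (5) and $\ell/m_n\gtrsim M^2$.

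Give this space the norm $\|v\|_1=E_0[\,|v|\mid X^n]$. It has a basis of unit vectors $v_j$ in which every coordinate of every $v$ is at most $\|v\|_1$ in absolute value. This is Auerbach's lemma: choose unit vectors that maximize the absolute determinant and apply Cramer's rule. Consequently

$$G:=\sup_a\frac{|T_a|}{\|T_a\|_1}\le\sum_j|v_j|\quad\text{a.s.},\qquad E_0[G\mid X^n]\le e^{\ell/4}. \tag{7}$$

Here $\|T_a\|_1\ge E_0[T_a\mid X^n]=1$. The ratio is continuous in $a$, so the supremum can again be taken over rational vectors.

*Step 3: conclusion.* Let $\rho_a=E_0[\,|R_a|\mid X^n]$. Since $\|T_a\|_1\le1+\rho_a$, we have $L_a\le G+G\rho_a+|R_a|$. As $\min(L_a,G)\le\sqrt{GL_a}$, it follows that

$$\int_{\Theta_\ell}L_a\,d\Pi\le\sqrt G\int_{\Theta_\ell}\sqrt{L_a}\,d\Pi+\int_{\Theta_\ell}(G\rho_a+|R_a|)\,d\Pi.$$

Vectors with some $q_a(X_i)=0$ contribute nothing to the left side. The first integral on the right has mean at most $e^{-(\ell-1)/2}$. By (6) and (7), the second has mean at most $2e^{-3\ell/4}$.

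Apply Markov's inequality with factor $e^{\ell/8}$ to these two integrals and to $G$. Outside an event of probability at most $3e^{-\ell/8}$, we obtain $\int_{\Theta_\ell}L_a\,d\Pi\le4e^{-\ell/8}$. Now sum over $\ell\ge M^2\lambda_n$, and bound $D^{-1}$ and $W$ as before. Outside an event of probability at most $27e^{-M^2\lambda_n/8}+2e^{-\lambda_n}$,

$$\Pi\big(d_h(f_a,f_0)>Mr_n\mid Y^n,X^n\big)\le36e^{(\kappa+1-M^2/8)\lambda_n}+e^{-\lambda_n}.$$

Increasing $M$ so that $M^2\ge8(\kappa+2)$ completes the proof. □

### Proof of Proposition 3

We use Jackson's theorem: if $v$ is uniformly $\beta$-Hölder on $[-1,1]^d$, there is a constant $C$ such that, for each $k\ge1$, some polynomial of total degree at most $k$ is within $Ck^{-\beta}$ of $v$ in the supremum norm (Ganzburg 1981; Bagby, Bos, and Levenberg 2002).

The density $f_0$ is continuous and positive on a compact set. Hence $u$ is bounded away from zero and is also $\beta$-Hölder. Under a degree ordering, $P_1,\dots,P_m$ span all polynomials up to a total degree of order $m^{1/d}$. There is therefore an $a^*\in\mathbb R^m$ with $\sup|p_{a^*}-u|\lesssim m^{-s}$. For large $m$ it satisfies $\|a^*\|_2=\|p_{a^*}\|\le2$.

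A normalized tensor Legendre polynomial of degree at most $k$ in each variable is bounded by $(2k+1)^{d/2}$, so $\sup|P_j|\lesssim\sqrt m$ for $j\le m$. On the cube $\|a-a^*\|_\infty\le m^{-s-2}$ we thus have $\sup|p_a-u|\lesssim m^{-s}$, and hence $u\le2p_a$ for large $m$. The coefficient density is at least some $c>0$ on $[-3,3]$, so the cube has conditional prior probability at least $(2cm^{-s-2})^m$. Multiplying by $\Pi(m)$ gives (P2). □
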